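\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\B}{\overline{\mathbb B}}
\newcommand{\T}{^{\rm T}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\hol}{\operatorname{hol}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Possible Stability Rates of Nonhomogeneous Split Equality and Split Feasibility Problems with Arbitrary Closed Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Using rank-one perturbations and barrier arguments, we determine the rates at which solutions of nonhomogeneous split equality and split feasibility problems can depend on the matrices and the right-hand side. The constraint sets are only assumed to be closed. Huong, Xu and Yen characterized the Lipschitz-likeness of the solution maps by a normal cone condition. We characterize their H\"older-likeness of every order in $(0,1]$. Any order above $1/2$ already forces the normal cone condition, and so does mere inner semicontinuity when the solutions are isolated. For order $1/2$ we obtain a second-order criterion and the exact bound. Finally, the optimal moduli of continuity that can occur are, up to constants, exactly the linear modulus and the square roots of concave moduli. Examples show that the results are sharp.
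\end{abstract}

\noindent\textbf{Keywords:} Nonhomogeneous split equality problem, nonhomogeneous split feasibility problem, Lipschitz-likeness, H\"older-likeness, modulus of continuity, proximal normal, theorem on sums.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49J53, 49K40, 90C26, 90C31.

\section{Introduction}

The \textit{split feasibility problem} of Censor and Elfving~\cite{CE} asks for a point of one set whose image under a given matrix lies in another set. In the \textit{split equality problem} of Moudafi~\cite{Mou}, one seeks points of two sets that have the same image under two given matrices. Adding a constant vector to the linear relation leads to the \textit{nonhomogeneous} problems (NSFP) and (NSEP); see~\cite{HXY2,RT}.

Huong, Xu and Yen studied the solution stability of the homogeneous convex problems in~\cite{HXY1}. In~\cite[Theorems~3.1 and~4.1]{HXY2} they treated (NSEP) and (NSFP) with normally regular sets. They proved that a regularity condition on the normal cones implies the Lipschitz-likeness of the solution map, and that the converse holds at nonzero solutions. For convex sets in Banach spaces and general parameterizations, Uderzo~\cite{U} has since obtained sufficient conditions for several Lipschitzian properties, with estimates of their bounds.

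Normal regularity and the restriction to nonzero solutions can be removed from the theorems of~\cite{HXY2} by the standard theory of metric regularity (cf.~\cite[Theorem~9.40 and Example~9.44]{RW}), and we claim no novelty for that step. Those theorems, however, do not say how much stability survives when the regularity condition fails. For convex sets none survives, because a small shift of the right-hand side makes the problem infeasible. Nonconvex sets behave differently.

The purpose of this paper is to answer this question for arbitrary closed sets. We prove the following for both problems.
\begin{itemize}
\item H\"older-likeness of any order $\alpha\in(0,1]$ is equivalent to a test carried out only at singular data, and only in the direction of a singular multiplier. For $\alpha>1/2$ the test is equivalent to the condition of~\cite{HXY2}. For $\alpha=1/2$ it is equivalent to the positivity of a curvature, which also gives the exact bound.
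\item The necessity assertions of~\cite{HXY2} remain true when Lipschitz-likeness is replaced by a pointwise $o(\sqrt t)$ estimate. If the solutions are isolated, inner semicontinuity is enough.
\item Every modulus of continuity of the solution map improves automatically to a linear one or to one whose square is concave. Each modulus of these two kinds is optimal for some problem. In particular, the optimal H\"older orders form exactly the set $(0,1/2]\cup\{1\}$.
\end{itemize}

H\"older metric regularity of a fixed map has been studied through approximate openness, higher-order variations, slopes and coderivatives; see~\cite{BZ,Cuong,FQ}. Our test is of the approximate openness type, its new feature being the restriction to singular data. Second-order conditions for the square-root metric regularity of smooth maps were given by Arutyunov and Karamzin~\cite{AK}. For semialgebraic maps, Lee and Pham~\cite{LP} showed that openness implies H\"older regularity of some order. That lower semicontinuity can force Lipschitz-likeness is known for affine variational inequalities over polyhedra~\cite{DR}.

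Our proofs borrow two ideas. Making an almost singular system singular by a rank-one perturbation comes from the radius theorem of Dontchev, Lewis and Rockafellar~\cite{DLR}. Touching by smooth barriers, together with the theorem on sums, comes from the theory of viscosity solutions~\cite{CIL}. The concavity phenomenon has a classical analogue: the modulus of uniform convexity of a convex function, divided by $t^2$, is nondecreasing~\cite[Section~3.5]{Z}.

Section~2 collects the tools. Sections~3 and~4 deal with (NSEP) and (NSFP), respectively. Three examples are given in Section~5, and Section~6 concludes the paper.

All vector spaces and their products carry Euclidean norms, and matrices carry the Frobenius norm. We write $\B(u,r)$ for a closed ball and $d(u,\Omega)$ for the distance from $u$ to $\Omega$. We put $\rho(u)=\sqrt{1+\|u\|^2}$ and, for a unit vector $z$, $\Pi_z=I-zz\T$. The symbols $O$ and $\asymp$ refer to $t\downarrow0$, and $f\asymp g$ means that $f=O(g)$ and $g=O(f)$. By convention, $\inf\emptyset=+\infty$, $\sup\emptyset=-\infty$ and $1/{+\infty}=0$.

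\section{Preliminaries}

This section fixes the normals and the continuity properties used below.

Let $\Omega\subset\R^n$ be closed and $x\in\Omega$. A vector $p$ is a \textit{proximal normal} to $\Omega$ at $x$, written $p\in N^{\rm p}(x;\Omega)$, if there is $\gamma\ge0$ with $\langle p,x'-x\rangle\le\gamma\|x'-x\|^2$ for all $x'\in\Omega$ near $x$. The \textit{limiting normal cone} $N(\bar x;\Omega)$ consists of the limits of sequences $p_i\in N^{\rm p}(x_i;\Omega)$ with $x_i\in\Omega$ and $x_i\to\bar x$; see~\cite[Exercise~6.18]{RW}.

Denote by $N^2(x;\Omega)$ the cone of pairs $(p,X)$, with $X$ a symmetric matrix, such that
\[
\langle p,x'-x\rangle\le\tfrac12\langle X(x'-x),x'-x\rangle+o(\|x'-x\|^2)\quad\text{as }x'\to x,\ x'\in\Omega .
\]
Thus $p\in N^{\rm p}(x;\Omega)$ if and only if $(p,X)\in N^2(x;\Omega)$ for some $X$. In the language of~\cite{CIL}, $(-p,X)$ belongs to the second-order superjet of the zero function relative to $\Omega$. For zero functions, the theorem on sums gives the following statement.

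\begin{theorem}[{See~\cite[Theorem~3.2]{CIL}}]\label{sums}
Let $\C\subset\R^n$ and $\Q\subset\R^m$ be closed. Let $\hat u$ be a local minimizer on $\C\times\Q$ of a function $\varphi$ that is $C^2$ near $\hat u$, and put $G=\nabla^2\varphi(\hat u)$. For each $\varepsilon>0$ there are $(x_i,y_i)\in\C\times\Q$, $(p_i,X_i)\in N^2(x_i;\C)$ and $(q_i,Y_i)\in N^2(y_i;\Q)$ such that
\[
(x_i,y_i)\to\hat u,\qquad (p_i,q_i)\to-\nabla\varphi(\hat u),\qquad \diag(X_i,Y_i)\to H\preceq G+\varepsilon G^2 .
\]
\end{theorem}

A \textit{modulus} is a continuous, concave, nondecreasing function $\omega:\R_+\to\R_+$ with $\omega(0)=0$ and $\omega\not\equiv0$. Every modulus satisfies
\begin{equation}\label{mod}
\omega(Kt)\le K\omega(t)\quad(K\ge1),\qquad t=O(\omega(t)).
\end{equation}
A set-valued map $F$ is called \textit{$\omega$-continuous} at $(\bar w,\bar u)\in\gph F$ if there are $\ell>0$ and neighborhoods $U$ of $\bar w$ and $V$ of $\bar u$ such that
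\begin{equation}\label{cont}
F(w')\cap V\subset F(w)+\ell\,\omega(\|w-w'\|)\,\B(0,1)\qquad\forall w,w'\in U.
\end{equation}
For $\omega(t)=t^\alpha$ we say that $F$ is \textit{H\"older-like of order $\alpha$}, and for $\alpha=1$ that it is \textit{Lipschitz-like}. The infimum of the constants $\ell$ for which \eqref{cont} holds with $\omega(t)=\sqrt t$ and some $U,V$ is denoted by $\hol F(\bar w,\bar u)$.

A modulus $\omega$ is \textit{optimal} for $F$ at $(\bar w,\bar u)$ if $F$ is $\omega$-continuous there and $\omega=O(\omega')$ for every modulus $\omega'$ with the same property. Finally, $F$ is \textit{inner semicontinuous} at $(\bar w,\bar u)$ if $d(\bar u,F(w))\to0$ as $w\to\bar w$.

\section{Nonhomogeneous Split Equality Problems}

Let $\C\subset\R^n$ and $\Q\subset\R^m$ be nonempty closed sets. For $A\in\R^{l\times n}$, $B\in\R^{l\times m}$ and $c\in\R^l$, the solution set of (NSEP) is
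\[
\Phi(A,B,c)=\{(x,y)\in\C\times\Q: Ax-By=c\}.
\]
We abbreviate $D=\C\times\Q$, $u=(x,y)$, $M=(A\ \ {-B})$ and $w=(M,c)$, so that $\Phi(w)=\{u\in D:Mu=c\}$. Fix $(\bar w,\bar u)\in\gph\Phi$. The regularity condition of~\cite{HXY2} is
\begin{equation}\label{R}
(\bar A\T)^{-1}\big(-N(\bar x;\C)\big)\cap(\bar B\T)^{-1}\big(N(\bar y;\Q)\big)=\{0\}.
\end{equation}

Call a triple $(M,u,z)$ \textit{singular} if $u\in D$, $\|z\|=1$ and $-M\T z\in N^{\rm p}(u;D)$. The last inclusion means that $-A\T z\in N^{\rm p}(x;\C)$ and $B\T z\in N^{\rm p}(y;\Q)$. Let $\Sigma_\delta$ be the set of singular triples with $\|M-\bar M\|\le\delta$ and $\|u-\bar u\|\le\delta$. To a singular triple we attach the nonempty set
\[
\mathcal H(M,u,z)=\{\diag(X,Y):(-A\T z,X)\in N^2(x;\C),\ (B\T z,Y)\in N^2(y;\Q)\}.
\]
The \textit{curvature} of the triple and its lower limit at the reference point are
\begin{equation}\label{kappa}
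k(M,u,z)=\inf_{H\in\mathcal H(M,u,z)}\ \sup_{Mh=0,\ \|h\|=1}\langle Hh,h\rangle,
\qquad \kappa=\lim_{\delta\downarrow0}\ \inf_{\Sigma_\delta}k\in[-\infty,+\infty].
\end{equation}

The first theorem extends~\cite[Theorem~3.1]{HXY2} from order one to all orders.

\begin{theorem}\label{T1}
The following assertions hold at $(\bar w,\bar u)$.
\begin{enumerate}
\item[\rm(i)] Let $0<\alpha\le1$. Then $\Phi$ is H\"older-like of order $\alpha$ if and only if there are $\ell,\delta>0$ and $\vartheta\in(0,1)$ such that, for all $(M,u,z)\in\Sigma_\delta$ and $t\in(0,\delta]$, some $v\in D$ satisfies
\begin{equation}\label{test}
\|v-u\|\le\ell t^\alpha,\qquad\|M(v-u)+tz\|\le\vartheta t .
\end{equation}
\item[\rm(ii)] Let $1/2<\alpha\le1$. Then $\Phi$ is H\"older-like of order $\alpha$ if and only if \eqref{R} holds.
\item[\rm(iii)] $\Phi$ is H\"older-like of order $1/2$ if and only if $\kappa>0$. In that case
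\[
\hol\Phi(\bar w,\bar u)=\sqrt{2\rho(\bar u)/\kappa}.
\]
\end{enumerate}
\end{theorem}

The second theorem derives \eqref{R} from properties that involve no uniformity.

\begin{theorem}\label{T2}
The following properties are equivalent:
\begin{enumerate}
\item[\rm(a)] condition \eqref{R} holds;
\item[\rm(b)] $\Phi$ is Lipschitz-like at $(\bar w,\bar u)$;
\item[\rm(c)] $\liminf_{t\downarrow0}d(u,\Phi(M,c-tz))/\sqrt t=0$ for all $((M,c),u)\in\gph\Phi$ near $(\bar w,\bar u)$ and all $z\in\R^l$.
\end{enumerate}
Suppose, in addition, either that $u$ is isolated in $\Phi(w)$ for all $(w,u)\in\gph\Phi$ near $(\bar w,\bar u)$, or that $\C$ and $\Q$ are semialgebraic with $\dim\C+\dim\Q\le l$. Then {\rm(a)--(c)} are also equivalent to
\begin{enumerate}
\item[\rm(d)] $\Phi(M,\cdot)$ is inner semicontinuous at $(c,u)$ for all $((M,c),u)\in\gph\Phi$ near $(\bar w,\bar u)$.
\end{enumerate}
\end{theorem}

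The third theorem describes all optimal moduli.

\begin{theorem}\label{T3}
{\rm(i)} Let $\Phi$ be $\omega$-continuous at $(\bar w,\bar u)$ for a modulus $\omega$, and put
\[
\psi(t)=\inf_{s>0}\ \omega(s)^2\Big(1+\frac ts\Big),\qquad t\ge0 .
\]
If $\psi\equiv0$, which is the case when $\liminf_{s\downarrow0}\omega(s)/\sqrt s=0$, then $\Phi$ is Lipschitz-like at $(\bar w,\bar u)$. Otherwise $\psi$ is a modulus, $\psi\le2\omega^2$, and $\Phi$ is $\sqrt\psi$-continuous at $(\bar w,\bar u)$.

{\rm(ii)} A modulus $\omega$ is optimal for the solution map of some {\rm(NSEP)} at some point if and only if $\omega(t)\asymp t$ or $\omega\asymp\sqrt\psi$ for some modulus $\psi$. All these moduli occur with normally regular sets.
\end{theorem}

The proofs rest on four lemmas. First, we express $\omega$-continuity as an error bound. Call $(M,c,u)$ \textit{$\delta$-admissible} if $u\in D$ and each of $\|M-\bar M\|$, $\|u-\bar u\|$, $\|Mu-c\|$ is at most $\delta$.

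\begin{lemma}\label{L1}
$\Phi$ is $\omega$-continuous at $(\bar w,\bar u)$ if and only if there are $\ell,\delta>0$ such that
\begin{equation}\label{E}
d(u,\Phi(M,c))\le\ell\,\omega(\|Mu-c\|)\quad\text{for all $\delta$-admissible }(M,c,u).
\end{equation}
\end{lemma}

\begin{proof}
For necessity, apply \eqref{cont} to $w'=(M,Mu)$ and $w=(M,c)$, which are close to $\bar w$ when $\delta$ is small. For sufficiency, note that $u\in\Phi(w')$ implies
\begin{equation}\label{res}
\|Mu-c\|=\|(M-M')u-(c-c')\|\le\rho(u)\|w-w'\|.
\end{equation}
Hence $(M,c,u)$ is $\delta$-admissible if $w,w'$ are near $\bar w$ and $u$ is near $\bar u$. Now \eqref{cont} follows from \eqref{E}, \eqref{mod} and the closedness of $\Phi(w)$.
\end{proof}

Second, we relate \eqref{R} to singular triples.

\begin{lemma}\label{L2}
Condition \eqref{R} holds if and only if $\Sigma_\delta=\emptyset$ for some $\delta>0$.
\end{lemma}

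\begin{proof}
If $(M_i,u_i,z_i)\in\Sigma_{1/i}$ for all $i$, then any cluster point of $(z_i)$ is a unit vector in the left-hand side of \eqref{R}. Conversely, let $z$ be a unit vector in that cone. There are $u_i\to\bar u$ in $D$ and $\nu_i\in N^{\rm p}(u_i;D)$ with $\nu_i\to-\bar M\T z$. Put $M_i=\Pi_z\bar M-z\nu_i\T$. Then $M_i\to\bar M$ and $-M_i\T z=\nu_i$, so every $\Sigma_\delta$ is nonempty.
\end{proof}

Third, we show that solutions move at least at the square-root rate at a singular triple.

\begin{lemma}\label{L3}
Let $(M,u,z)$ be singular, and let $\dot w=(\dot M,\dot c)$ satisfy $\dot Mu-\dot c=z$. Suppose that $t_i\downarrow0$, $u_i\in\Phi((M,Mu)+t_i\dot w)$ and $(u_i-u)/\sqrt{t_i}\to h$. Then $Mh=0$ and $\langle Hh,h\rangle\ge2$ for all $H\in\mathcal H(M,u,z)$. In particular,
\begin{equation}\label{slow}
\liminf_{t\downarrow0}d(u,\Phi(M,Mu-tz))/\sqrt t>0 .
\end{equation}
\end{lemma}

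\begin{proof}
We have $M(u_i-u)=-t_i(\dot Mu_i-\dot c)=-t_iz+o(t_i)$. Dividing by $\sqrt{t_i}$ gives $Mh=0$. Adding the two inequalities that define $H$, we get
\[
t_i+o(t_i)=\langle-M\T z,u_i-u\rangle\le\tfrac12\langle H(u_i-u),u_i-u\rangle+o(t_i).
\]
So $\langle Hh,h\rangle\ge2$. If \eqref{slow} failed, this would apply with $\dot w=(0,-z)$ and $h=0$, which is absurd.
\end{proof}

The fourth lemma gives the matching upper estimate. For use in Section~4, we state it with a matrix $P$ such that $\ker P\cap\ker\bar M=\{0\}$. Define $k_P$ and $\kappa_P$ by \eqref{kappa}, with $\|Ph\|=1$ in place of $\|h\|=1$.

\begin{lemma}\label{L4}
Let $0<\sigma<\kappa_P$. There is $\delta'>0$ such that, for each $\delta'$-admissible $(M,c,u)$, some $\hat u\in\Phi(M,c)$ satisfies $\sigma\|P(\hat u-u)\|^2\le2\|Mu-c\|$.
\end{lemma}

\begin{proof}
Choose $\sigma'>\sigma$ and $\delta,\gamma>0$ such that $k_P\ge\sigma'$ on $\Sigma_\delta$ and
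\begin{equation}\label{coer}
\|h\|\le\gamma(\|Ph\|+\|Mh\|)\quad\text{for all $h$, whenever }\|M-\bar M\|\le\delta .
\end{equation}
Let $\delta'<\delta$, let $(M,c,u)$ be $\delta'$-admissible, and put $t=\|Mu-c\|$. By \eqref{coer}, the function
\[
\varphi(v)=\|Mv-c\|+\tfrac\sigma2\|P(v-u)\|^2
\]
is coercive, so it has a minimizer $\hat u$ on $D$. Since $\varphi(\hat u)\le\varphi(u)=t$, it suffices to show that $r:=\|M\hat u-c\|$ is zero.

Suppose that $r>0$. Put $z=(M\hat u-c)/r$ and $\widehat M=M+\sigma z\,(P\T P(\hat u-u))\T$. By \eqref{coer}, $\|\hat u-u\|\le\gamma(\sqrt{2t/\sigma}+2t)$. Hence $\delta'$ can be fixed in advance so small that $\|\hat u-\bar u\|<\delta$ and $\|\widehat M-\bar M\|<\delta$. The function $\varphi$ is $C^2$ near $\hat u$, with
\[
\nabla\varphi(\hat u)=\widehat M\T z,\qquad G:=\nabla^2\varphi(\hat u)=r^{-1}M\T\Pi_zM+\sigma P\T P .
\]
Given $\varepsilon>0$, take $u_i=(x_i,y_i)$, $\nu_i=(p_i,q_i)$ and $H_i=\diag(X_i,Y_i)\to H$ from Theorem~\ref{sums}. Put $M_i=\Pi_zM-z\nu_i\T$. As $\Pi_zM=\Pi_z\widehat M$, we have $M_i\to\widehat M$. Also $-M_i\T z=\nu_i$. Thus $(M_i,u_i,z)\in\Sigma_\delta$ for large $i$, and $H_i\in\mathcal H(M_i,u_i,z)$.

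If $M_ih=0$ and $\|Ph\|=1$, then $\|h\|\le\gamma$ and $\Pi_zMh=0$, so that $\langle Gh,h\rangle=\sigma$. Consequently,
\[
\sigma'\le k_P(M_i,u_i,z)\le\sigma+\gamma^2\big(\varepsilon\|G\|^2+\|H_i-H\|\big).
\]
Letting $i\to\infty$ and then $\varepsilon\downarrow0$ gives a contradiction.
\end{proof}

We can now prove the three theorems.

\begin{proof}[\textbf{Proof of Theorem~\ref{T1}}]
(i) (\textit{Necessity}) Apply \eqref{E} with $c=Mu-tz$. A point $v\in\Phi(M,c)$ nearest to $u$ satisfies \eqref{test} for every $\vartheta$.

(\textit{Sufficiency}) Put $\eta=(1+\vartheta)/2$. Choose $K$ so large that
\[
\frac2{\alpha K}\le\frac\delta2,\qquad\frac{2\ell}{\alpha K}\le\eta-\vartheta,\qquad\frac{2\ell}K+\frac{\ell^2}{K^2}<1-\eta^\alpha .
\]
Then choose $0<\delta'\le\min\{1,\delta/2\}$ with $K(\delta')^\alpha\le\delta/2$. Let $(M,c,u)$ be $\delta'$-admissible with $t=\|Mu-c\|>0$, and let $\hat u$ minimize
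\[
\varphi(v)=\|Mv-c\|^\alpha+\frac{\|v-u\|^2}{K^2t^\alpha}
\]
on $D$. From $\varphi(\hat u)\le t^\alpha$ we get $\|\hat u-u\|\le Kt^\alpha$ and $r:=\|M\hat u-c\|\le t$. By Lemma~\ref{L1}, it is enough to prove that $r=0$.

Suppose that $r>0$, and put
\[
z=\frac{M\hat u-c}r,\qquad a=\frac{2r^{1-\alpha}}{\alpha K^2t^\alpha}(\hat u-u),\qquad\widehat M=M+za\T .
\]
Then $\|a\|\le2r^{1-\alpha}/(\alpha K)\le\delta/2$ and $\nabla\varphi(\hat u)=\alpha r^{\alpha-1}\widehat M\T z$. Since $\varphi$ is $C^2$ near its minimizer, $-\nabla\varphi(\hat u)\in N^{\rm p}(\hat u;D)$. So $(\widehat M,\hat u,z)\in\Sigma_\delta$. Applying \eqref{test} with $r$ in place of $t$, we find $v=\hat u+h\in D$ with $\|h\|\le\ell r^\alpha$ and $\|\widehat Mh+rz\|\le\vartheta r$. Therefore
\[
\|Mv-c\|=\|rz+\widehat Mh-\langle a,h\rangle z\|\le\vartheta r+\frac{2\ell r}{\alpha K}\le\eta r .
\]
Using $r\le t$, we obtain
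\[
\varphi(v)-\varphi(\hat u)\le(\eta^\alpha-1)r^\alpha+\frac{2Kt^\alpha\|h\|+\|h\|^2}{K^2t^\alpha}\le\Big(\eta^\alpha-1+\frac{2\ell}K+\frac{\ell^2}{K^2}\Big)r^\alpha<0,
\]
contrary to the choice of $\hat u$.

(ii) Under \eqref{R}, the condition in (i) holds vacuously by Lemma~\ref{L2}. Conversely, \eqref{E} with $\omega(t)=t^\alpha$ and $\alpha>1/2$ contradicts \eqref{slow} at any triple of $\Sigma_\delta$. So $\Sigma_\delta=\emptyset$, and \eqref{R} holds.

(iii) Let $0<\sigma<\kappa$. Lemma~\ref{L4} with $P=I$, together with \eqref{res}, gives $\hol\Phi(\bar w,\bar u)\le\sqrt{2\rho(\bar u)/\sigma}$. Letting $\sigma\uparrow\kappa$ proves sufficiency and the upper bound.

Conversely, let $\Phi$ satisfy \eqref{cont} with $\omega(t)=\sqrt t$ and a constant $\ell$. Take $(M,u,z)\in\Sigma_\delta$ with $\delta$ small, and put $\dot w=(zu\T,-z)/\rho(u)^2$. Then $\dot Mu-\dot c=z$ and $\|\dot w\|=1/\rho(u)$. For small $t>0$ there is $u_t\in\Phi((M,Mu)+t\dot w)$ with $\|u_t-u\|^2\le\ell^2t/\rho(u)$. Lemma~\ref{L3}, applied to a cluster point $h$ of $(u_t-u)/\sqrt t$, shows that $h\neq0$ and
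\[
k(M,u,z)\ge2/\|h\|^2\ge2\rho(u)/\ell^2 .
\]
Thus $\kappa\ge2\rho(\bar u)/\ell^2$, which proves necessity and the lower bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T2}}]
Theorem~\ref{T1}(ii) gives (a)$\Rightarrow$(b), and (b) clearly implies (c) and (d). Lemma~\ref{L2} and \eqref{slow} give (c)$\Rightarrow$(a). It remains to prove (d)$\Rightarrow$(a) under each additional assumption.

(\textit{Isolated solutions}) Let $\mathcal O$ be an open neighborhood of $(\bar w,\bar u)$ on which both (d) and the isolation assumption hold. Suppose that (a) fails. By Lemma~\ref{L2}, there is a singular triple $(M,u,z)$ with $((M,c),u)\in\mathcal O$, where $c=Mu$. Choose $\varepsilon>0$ with $\Phi(M,c)\cap\B(u,\varepsilon)=\{u\}$, and put
\[
f(v)=-\langle z,M(v-u)\rangle,\qquad\Gamma=\{v\in D\cap\B(u,\varepsilon):\Pi_zM(v-u)=0,\ f(v)\ge0\}.
\]
The set $\Gamma$ is compact, and $u$ is the only zero of $f$ on $\Gamma$.

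By (d), there are $u_t\in\Phi(M,c-tz)$ with $u_t\to u$ as $t\downarrow0$. For small $t$ we have $u_t\in\Gamma$ and $f(u_t)=t$. By \eqref{slow},
\[
a_t:=\frac{2t\,(u_t-u)}{\|u_t-u\|^2}\to0 .
\]
Put $M_t=M+za_t\T$, and let $v_t$ minimize on $\Gamma$ the function
\[
f_t(v)=-\langle z,M_t(v-u)\rangle=f(v)-\langle a_t,v-u\rangle .
\]
Since $f_t(v_t)\le f_t(u_t)=-t<0$, we have $v_t\ne u$ and $0<f(v_t)\le\varepsilon\|a_t\|$. By compactness, $v_t\to u$.

Fix $t$ so small that $\|v_t-u\|<\varepsilon$ and $((M_t,M_tv_t),v_t)\in\mathcal O$. By (d), there are $v^s\in\Phi(M_t,M_tv_t+sz)$ with $v^s\to v_t$ as $s\downarrow0$. As $\Pi_zM_t=\Pi_zM$, we have $\Pi_zM(v^s-u)=0$. The two inequalities defining $\Gamma$ are strict at $v_t$, so $v^s\in\Gamma$ for small $s$. But $f_t(v^s)=f_t(v_t)-s$, which contradicts the choice of $v_t$.

(\textit{Semialgebraic sets}) We show that (d) implies the isolation assumption, using the dimension theory in~\cite[Chapter~4, Section~1]{vdD}. Let $((M,c),u)\in\gph\Phi$ be near $(\bar w,\bar u)$. Since $\dim D\le l$, the semialgebraic set $E=\{c':\Phi(M,c')\text{ is infinite}\}$ has dimension less than $l$, hence measure zero. By integration in polar coordinates, there is a unit vector $z$ for which $\{t>0:c+tz\in E\}$ has measure zero. Being semialgebraic, this set is finite.

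For small $\varepsilon>0$, the semialgebraic set $\Lambda=\bigcup_{0<t<\varepsilon}\Phi(M,c+tz)$ therefore has dimension at most one. So $(\operatorname{cl}\Lambda)\setminus\Lambda$ is finite. By (d), it contains every point of $\Phi(M,c)$ near $u$. Thus $u$ is isolated in $\Phi(M,c)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T3}}]
(i) The function $\psi$ is an infimum of nonnegative nondecreasing affine functions, so it is concave and nondecreasing. We have $\psi(0)=0$, and the choice $s=t$ gives $\psi\le2\omega^2$. Hence $\psi$ is continuous, and either $\psi\equiv0$ or both $\psi$ and $\sqrt\psi$ are moduli.

Take $\ell,\delta$ from \eqref{E}, and choose $0<\delta'\le\delta/2$ with $\ell\omega(\delta')\le\delta/2$. Let $(M,c,u)$ be $\delta'$-admissible. Put $t=\|Mu-c\|$ and $R=d(u,\Phi(M,c))$, so that $R\le\ell\omega(t)\le\delta/2$. By Lemma~\ref{L1} and \eqref{mod}, it suffices to prove that
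\begin{equation}\label{improve}
R\le\max\big\{8t/\delta,\ 8\ell\sqrt{\psi(t)}\big\}.
\end{equation}
Suppose the contrary. Then there is $s>0$ such that
\begin{equation}\label{contra}
4t/R<\delta/2,\qquad\ell\omega(s)<R/8,\qquad16\,t\,\ell^2\omega(s)^2/R^2<s/4 .
\end{equation}
Since $R\le\ell\omega(t)$, the second inequality forces $s<t$. Moreover,
\begin{equation}\label{floor}
\|Mv-c\|>s\qquad\forall v\in D\cap\B(u,3R/4).
\end{equation}
Indeed, if some $v$ violated \eqref{floor}, then $(M,c,v)$ would be $\delta$-admissible, and \eqref{E} would give $R\le3R/4+\ell\omega(s)<R$.

Consider the barrier
\[
\beta(v)=\big(\max\{0,\,1-4\|v-u\|^2/R^2\}\big)^2 .
\]
It satisfies $0\le\beta\le1=\beta(u)$ and $\|\nabla\beta\|\le4/R$, and $\nabla\beta$ is Lipschitz with constant $32/R^2$. Let $\theta$ be the infimum of $\|Mv-c\|/\beta(v)$ over the points $v\in D$ with $\beta(v)>0$. Then $0\le\theta\le t$ and
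\begin{equation}\label{barrier}
\|Mv-c\|\ge\theta\beta(v)\qquad\forall v\in D .
\end{equation}
Choose $\hat u\in D$ with $\|\hat u-u\|<R/2$ such that $r:=\|M\hat u-c\|$ satisfies $0\le r-\theta\beta(\hat u)\le s/4$. By \eqref{floor}, $r>0$. Put
\[
z=(M\hat u-c)/r,\qquad\widehat M=M-\theta z\,\nabla\beta(\hat u)\T .
\]
By \eqref{contra}, $\|\widehat M-M\|<\delta/2$. So $(\widehat M,\widehat M\hat u-\frac s2z,\hat u)$ is $\delta$-admissible, and \eqref{E} provides $v=\hat u+h\in D$ with
\[
\widehat Mh=-\tfrac s2z,\qquad\|h\|\le\ell\omega(s)<R/8 .
\]
Then $v\in\B(u,3R/4)$ and $Mv-c=\lambda z$, where $\lambda=r+\theta\langle\nabla\beta(\hat u),h\rangle-s/2$. The Lipschitz property of $\nabla\beta$ and \eqref{contra} yield
\[
\Big|\lambda+\frac s2-\theta\beta(v)\Big|\le\frac s4+\frac{16t\|h\|^2}{R^2}<\frac s2 .
\]
Hence $-s<\lambda<\theta\beta(v)$. If $\lambda\ge0$, this contradicts \eqref{barrier}. If $\lambda<0$, it contradicts \eqref{floor}. This proves \eqref{improve}.

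(ii) Let $\omega$ be optimal. If $\Phi$ is Lipschitz-like, then $\omega(t)=O(t)$, and $\omega(t)\asymp t$ by \eqref{mod}. Otherwise, (i) gives a modulus $\psi\le2\omega^2$ with $\omega=O(\sqrt\psi)$, so $\omega\asymp\sqrt\psi$.

Conversely, the linear modulus is optimal for $\C=\R$, $\Q=\{0\}$ and $\bar A=1$. Example~\ref{ex1} below realizes $\sqrt\psi$ for an arbitrary modulus $\psi$.
\end{proof}

\section{Nonhomogeneous Split Feasibility Problems}

Let $\C\subset\R^n$ and $\Q\subset\R^m$ again be nonempty closed sets. For $A\in\R^{m\times n}$ and $b\in\R^m$, the solution set of (NSFP) is
\[
\Psi(A,b)=\{x\in\C:Ax+b\in\Q\}.
\]
Fix $\bar x\in\Psi(\bar A,\bar b)$ and put $\bar y=\bar A\bar x+\bar b$. The regularity condition of~\cite{HXY2} now reads
\begin{equation}\label{R2}
(\bar A\T)^{-1}\big(-N(\bar x;\C)\big)\cap N(\bar y;\Q)=\{0\}.
\end{equation}
Let $\Sigma'_\delta$ consist of all $(A,x,y,z)$ with $(x,y)\in\C\times\Q$, $\|A-\bar A\|\le\delta$, $\|(x,y)-(\bar x,\bar y)\|\le\delta$ and
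\[
\|z\|=1,\qquad-A\T z\in N^{\rm p}(x;\C),\qquad z\in N^{\rm p}(y;\Q).
\]
Writing $\lambda_{\max}$ for the largest eigenvalue, put
\[
\kappa'=\lim_{\delta\downarrow0}\ \inf\ \lambda_{\max}(X+A\T YA).
\]
Here the infimum is over all $(A,x,y,z)\in\Sigma'_\delta$ and all $X,Y$ with $(-A\T z,X)\in N^2(x;\C)$ and $(z,Y)\in N^2(y;\Q)$.

The next result strengthens~\cite[Theorem~4.1]{HXY2}.

\begin{theorem}\label{T4}
The following assertions hold at $((\bar A,\bar b),\bar x)$.
\begin{enumerate}
\item[\rm(i)] $\Psi$ is H\"older-like of order $\alpha\in(0,1]$ if and only if there are $\ell,\delta>0$ and $\vartheta\in(0,1)$ such that, for all $(A,x,y,z)\in\Sigma'_\delta$ and $t\in(0,\delta]$, some $(x',y')\in\C\times\Q$ satisfies
\[
\|(x'-x,y'-y)\|\le\ell t^\alpha,\qquad\|A(x'-x)-(y'-y)+tz\|\le\vartheta t .
\]
For $\alpha>1/2$ this is equivalent to \eqref{R2}.
\item[\rm(ii)] $\Psi$ is H\"older-like of order $1/2$ if and only if $\kappa'>0$. In that case
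\[
\hol\Psi((\bar A,\bar b),\bar x)=\sqrt{2\rho(\bar x)/\kappa'}.
\]
\item[\rm(iii)] Condition \eqref{R2} holds if and only if $\liminf_{t\downarrow0}d(x,\Psi(A,b+tz))/\sqrt t=0$ for all nearby $((A,b),x)\in\gph\Psi$ and all $z\in\R^m$.
\item[\rm(iv)] Suppose that $x$ is isolated in $\Psi(A,b)$ for all nearby $((A,b),x)\in\gph\Psi$, or that $\C$ and $\Q$ are semialgebraic with $\dim\C+\dim\Q\le m$. Then \eqref{R2} holds if and only if $\Psi(A,\cdot)$ is inner semicontinuous at $(b,x)$ for all nearby $((A,b),x)\in\gph\Psi$.
\end{enumerate}
Moreover, Theorem~\ref{T3} holds with $\Psi$ and {\rm(NSFP)} in place of $\Phi$ and {\rm(NSEP)}.
\end{theorem}

For the proof, consider the problem (NSEP) with $l=m$, reference data $(\bar A,I,-\bar b)$ and reference solution $\bar u=(\bar x,\bar y)$. For it, \eqref{R} is \eqref{R2}. The projection $P(x,y)=x$ satisfies $\ker P\cap\ker\bar M=\{0\}$. Two lemmas connect the problems.

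\begin{lemma}\label{L5}
At the reference points, $\Psi$ is $\omega$-continuous if and only if $\Phi$ is. Likewise, the isolation assumption and properties {\rm(c)} and {\rm(d)} of Theorem~\ref{T2} are equivalent to their counterparts in Theorem~\ref{T4}.
\end{lemma}

\begin{proof}
For $B$ near $I$, put $A'=B^{-1}A$ and $b'=-B^{-1}c$. Then
\[
\Phi(A,B,c)=\{(x,A'x+b'):x\in\Psi(A',b')\},\qquad\Psi(A,b)=P\,\Phi(A,I,-b).
\]
The maps $(A,B,c)\mapsto(A',b')$ and $(A',b',x)\mapsto A'x+b'$ are locally Lipschitz. Together with \eqref{mod}, this gives the first assertion.

For fixed data, $x\mapsto(x,A'x+b')$ is a homeomorphism between the solution sets, so it preserves isolated points. Finally, replacing $c$ by $c-e$ replaces $b'$ by $b'+B^{-1}e$. For $u=(x,y)\in\Phi(A,B,c)$ and $\Delta=d(x,\Psi(A',b'+B^{-1}e))$ we thus have
\[
\Delta\le d(u,\Phi(A,B,c-e))\le(1+\|A'\|)\Delta+\|B^{-1}e\| .
\]
This transfers (c) and (d).
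\end{proof}

\begin{lemma}\label{L6}
One has $\kappa'=\kappa_P$. Moreover, the conditions in Theorems~\ref{T1}{\rm(i)} and~\ref{T4}{\rm(i)} are equivalent.
\end{lemma}

\begin{proof}
The elements of $\Sigma'_\delta$ are the triples in $\Sigma_\delta$ with $B=I$. For these, $\ker M=\{(\xi,A\xi):\xi\in\R^n\}$, so $k_P=\inf_{X,Y}\lambda_{\max}(X+A\T YA)$. Hence $\kappa_P\le\kappa'$, and the first condition implies the second.

Given any singular $(M,u,z)$ with $B$ near $I$, put $\mu=\|B\T z\|$, $M'=B^{-1}M$ and $z'=B\T z/\mu$. Then $(M')\T z'=M\T z/\mu$ and $\ker M'=\ker M$. So $(M',u,z')$ is singular, the second block of $M'$ is $-I$, and $k_P(M',u,z')=k_P(M,u,z)/\mu$. As $M\to\bar M$, we have $M'\to\bar M$, $\mu\to1$ and $z-Bz'\to0$, uniformly in $z$. This gives $\kappa'\le\kappa_P$. The identity
\[
Mh+tz=B(M'h+tz')+t(z-Bz')
\]
shows that the second condition implies the first, with $(1+\vartheta)/2$ in place of $\vartheta$ and a smaller $\delta$.
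\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T4}}]
Everything except (ii) follows from Theorems~\ref{T1}--\ref{T3}, Lemmas~\ref{L5} and~\ref{L6}, and the fact that the examples used for Theorem~\ref{T3}(ii) can be taken with $\bar B=I$.

To prove (ii), let $0<\sigma<\kappa'$. Take $(A,b)$ and $(A',b')$ near $(\bar A,\bar b)$, and $x\in\Psi(A',b')$ near $\bar x$. Apply Lemma~\ref{L4} to $M=(A\ \ {-I})$, $c=-b$ and $u=(x,A'x+b')$. It gives $\hat x\in\Psi(A,b)$ with
\[
\sigma\|\hat x-x\|^2\le2\|(A-A')x+b-b'\|\le2\rho(x)\|(A,b)-(A',b')\| .
\]
Letting $\sigma\uparrow\kappa'$, we obtain sufficiency and the upper bound.

Conversely, let $\Psi$ satisfy \eqref{cont} with $\omega(t)=\sqrt t$ and a constant $\ell$. Take $(A,x,y,z)\in\Sigma'_\delta$ with $\delta$ small, and put
\[
(A_t,b_t)=(A,\,y-Ax)+t\,(zx\T,z)/\rho(x)^2 .
\]
For small $t>0$ there is $x_t\in\Psi(A_t,b_t)$ with $\|x_t-x\|^2\le\ell^2t/\rho(x)$. Let $\xi$ be a cluster point of $(x_t-x)/\sqrt t$. Lemma~\ref{L3} applies to the points $(x_t,A_tx_t+b_t)$ with $h=(\xi,A\xi)$. It gives $\langle(X+A\T YA)\xi,\xi\rangle\ge2$ for all $X,Y$ in the definition of $\kappa'$. Since $\|\xi\|^2\le\ell^2/\rho(x)$, we conclude that $\kappa'\ge2\rho(\bar x)/\ell^2$.
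\end{proof}

\section{Illustrative Examples}

In this section $l=m=1$, $\Q=\{0\}$ and $\bar B=1$. By Lemma~\ref{L5}, each example concerns both problems. The first one completes the proof of Theorem~\ref{T3}.

\begin{ex}\label{ex1}
Let $\psi$ be a modulus, and put $\psi_1(t)=t+\int_0^1\psi(\lambda t)\,d\lambda$. This function is concave, and it is $C^1$ on $(0,\infty)$ with $\psi_1'\ge1$. Since $t+\psi(t)/2\le\psi_1(t)\le t+\psi(t)$, we have $\psi_1\asymp\psi$. The inverse $g=\psi_1^{-1}$ is convex and vanishes at $0$, so it is superadditive. Hence $e(s):=g(s^2)$ is a $C^1$ function with $|e'(s)|\le2|s|$ and
\begin{equation}\label{mid}
\tfrac12\big(e(s+\tau)+e(s-\tau)\big)\ge g(s^2+\tau^2)\ge e(s)+e(\tau).
\end{equation}
Take
\[
\C=\{x\in\R^3:x_3=e(x_1)-e(x_2)\},\qquad\bar A=(0\ \ 0\ \ 1),\qquad\bar c=0,\qquad\bar x=0 .
\]
As a $C^1$ surface, $\C$ is normally regular at each of its points~\cite[Example~6.8]{RW}.

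Let $A=(a_1\ a_2\ a_3)$ with $a_3\ge1/2$, let $x\in\C$ be near $0$, and let $t=|Ax-c|$ be small. Put $\tau=\sqrt{\psi_1(2t)}$, so that $e(\tau)=2t$. Suppose that $Ax<c$, and let $x(s)$ be the point of $\C$ over $(x_1+s,x_2)$. By \eqref{mid},
\[
\tfrac12\big(Ax(\tau)+Ax(-\tau)\big)\ge Ax+a_3e(\tau)\ge c .
\]
So $Ax(s)=c$ for some $s\in[-\tau,\tau]$. If $Ax>c$, we move $x_2$ instead. Since $e$ is $1$-Lipschitz near $0$, in both cases there is a solution within distance $\sqrt2\,\tau\le2\sqrt{\psi_1(t)}$ of $x$. By Lemma~\ref{L1}, $\Phi$ is $\sqrt\psi$-continuous.

On the other hand, if $x\in\C$ and $\bar Ax=t>0$, then $e(x_1)\ge t$, so $\|x\|\ge\sqrt{\psi_1(t)}$. Thus $\sqrt\psi$ is optimal. The choice $\psi(t)=t^{2\alpha}$ yields every order $\alpha\in(0,1/2]$.
\end{ex}

The next example shows that the isolation assumption in Theorems~\ref{T2} and~\ref{T4} cannot be weakened to countability of the solution sets. It also applies the exact bound to a set with no smooth or convex description.

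\begin{ex}\label{ex2}
Write $\{x\in\R^2:\|x\|>1\}$ as a countable union of closed squares with disjoint interiors and sides of slope $\pm1$. Let $\C$ be the union of the unit circle and the boundaries of these squares. Its complement is the disjoint union of the open unit disc and the open squares, so $\C$ is closed. Take $\bar A=(0\ \ 1)$, $\bar b=1$ and $\bar x=(0,-1)$. For $A$ near $\bar A$, the set $\Psi(A,b)$ is the intersection of $\C$ with a nearly horizontal line, and so it is countable.

Let $(A,x,0,z)\in\Sigma'_\delta$ with $\delta$ small. The proximal normal $-A\T z$ points from $x$ to the center of an open ball that misses $\C$ and has $x$ on its boundary. If this ball lay in a square, the normal would be perpendicular to a side, whereas it is nearly vertical. So the ball lies in the disc, $\|x\|=1$, and $-A\T z=-\|A\|x$.

For $\|x\|=1$ and $x'\in\C$ we have $\langle-x,x'-x\rangle\le\frac12\|x'-x\|^2$, with equality on the circle. In particular, $(\bar A,\bar x,0,-1)\in\Sigma'_\delta$, and \eqref{R2} fails. The inequality shows that $X=\|A\|I$ and $Y=0$ are allowed in the definition of $\kappa'$. The equality shows that every allowed $X$ satisfies $\langle X\xi,\xi\rangle\ge\|A\|\|\xi\|^2$ on the tangent line $\ker A$. Hence $\kappa'=1$.

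By Theorem~\ref{T4}, $\Psi$ is H\"older-like of order $1/2$ with exact bound $2^{3/4}$. It is therefore inner semicontinuous at all nearby points of its graph, although it is not Lipschitz-like.
\end{ex}

The last example shows that the perturbation of the matrix is essential.

\begin{ex}
Let $\C=\{(s,\operatorname{sgn}(s)|s|^{3/2}):s\in\R\}$, $\bar A=(0\ \ 1)$, $\bar b=0$ and $\bar x=0$. With the matrix fixed, $\Psi(\bar A,b)=\{(-\operatorname{sgn}(b)|b|^{2/3},-b)\}$. This map is single-valued and has optimal order $2/3$, which lies in the interval excluded by Theorem~\ref{T4}. Here $\C$ is a semialgebraic curve and \eqref{R2} fails. By Theorem~\ref{T4}(iv), once $A$ is allowed to vary, even inner semicontinuity fails at points arbitrarily close to the reference point.
\end{ex}

\section{Conclusions}

For arbitrary closed constraint sets, the normal cone condition of Huong, Xu and Yen is equivalent to H\"older-likeness of any order above $1/2$. When the solutions are isolated, it is equivalent to inner semicontinuity around the reference point. If the condition fails, the best possible rate is the square root, and one curvature determines both whether this rate holds and its exact bound. The optimal moduli in the irregular case are, up to constants, exactly the square roots of concave moduli.

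For orders below $1/2$, our criterion tests singular triples on a fixed range of scales. We do not obtain an infinitesimal criterion in that range.

\end{document}
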